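\documentclass[12pt,a4paper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bOne}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
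\newcommand{\bW}{\mathbf{W}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Minimax Rate for Tracking the High-Dimensional Minimum-Variance Portfolio under Persistent Covariance Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the global minimum variance (GMV) portfolio of $p$ assets can be followed when the covariance matrix changes over time. The conditional variance of any portfolio may jump upwards, but it may fall only by a factor $e^{-\delta}$ per day. The conditional covariance matrix stays within a constant factor of a known matrix of arbitrary spectrum, and conditional kurtosis is bounded. Neither independence nor a parametric model is assumed, and volatility may react to past returns. Let $\kappa=p\delta$ and let the portfolio be rebalanced every $n$ days. For $1/p\le\kappa\le1/20$, $n\delta\le1/20$ and a horizon of at least $p\kappa^{-4/3}$ days, the minimax average relative loss in out-of-sample variance is of order $\kappa^{2/3}+n\delta$, with no logarithmic factors. The rate is attained, without knowledge of $\delta$ and also for $n<p$, by a dynamic shrinkage strategy that adjusts quickly along recently detected covariance shocks and slowly in all other directions. Scalar intensities are not enough. In the proportional limit with windows longer than $p$, convex combinations of sample GMV portfolios from rolling, expanding or exponentially weighted windows have worst-case loss of order at least $\kappa^{1/2}$, even if an oracle chooses all weights at every date.
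\end{abstract}

{\small\textbf{\textit{Keywords}:} Minimum variance portfolio; dynamic shrinkage; time-varying covariance matrix; minimax rate; rebalancing frequency}

\textbf{JEL classification:} G11, C13, C14, C55, C58

\section{Introduction}\label{sec:intro}

An investor who is concerned with risk alone minimizes $\bw^\top\bSigma\bw$ over weights $\bw\in\mathbb{R}^p$ with $\bw^\top\bOne=1$, where $\bSigma$ is the covariance matrix of the asset returns \citep{markowitz}. The solution is the global minimum variance (GMV) portfolio. Its weights and variance are
\begin{equation}\label{gmv}
\bw_{GMV}=\frac{\bSigma^{-1}\bOne}{\bOne^\top\bSigma^{-1}\bOne},\qquad V=\frac{1}{\bOne^\top\bSigma^{-1}\bOne},
\end{equation}
and any other portfolio is judged by its relative loss $\bw^\top\bSigma\bw/V-1$. When $p$ is comparable to the sample size, the sample version of \eqref{gmv} has a large loss. The standard remedies shrink either the weights \citep{frahm,bps} or the eigenvalues of the sample covariance matrix \citep{lw}.

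\citet{bpt} turned the first remedy into a trading strategy. At the $i$th rebalancing date they shrink a new sample GMV portfolio $\hat\bw_{S;i}$ towards the portfolio already held,
\begin{equation}\label{dyn}
\hat\bw_i=\psi_i\hat\bw_{S;i}+(1-\psi_i)\hat\bw_{i-1},
\end{equation}
and they derive the intensities $\psi_i$ from random matrix theory. They suggest computing $\hat\bw_{S;i}$ from the latest window in turbulent markets and from the whole history in calm ones. Their theory keeps $\bSigma$ fixed. It therefore leaves open the question behind that suggestion: if $\bSigma$ moves, how well can the GMV portfolio be followed, and is a rule of the form \eqref{dyn} the right way to follow it?

Much of the earlier work on moving covariances starts from a model or from an estimator. Shrinkage has been developed for large GARCH-type models by \citet{elw} and \citet{dz}. Exponential smoothing is the exact filter in the model of \citet{uhlig}; see also \citet{wc}. Its high-dimensional spectrum was studied by \citet{ppk}, and optimal rolling weights in fixed dimension were found by \citet{fn}. In online learning, minimax tracking rates are known in terms of the path length of the target \citep{baby,li}. These last results use no link between the movement of the target and that of the covariance matrix, and such a link is central here.

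We start instead from a property that many volatility models share. Risk can rise abruptly, but it subsides slowly:
\begin{equation}\label{persist}
\bSigma_{t+1}\succeq e^{-\delta}\bSigma_t .
\end{equation}
This holds for the scalar BEKK recursion $\bSigma_{t+1}=\boldsymbol{\Omega}+\alpha\by_t\by_t^\top+e^{-\delta}\bSigma_t$ \citep{ek}, for Uhlig's model, and for the matrix Ornstein--Uhlenbeck processes of \citet{bns} with scalar mean reversion. We add a boundedness condition and a fourth moment condition. The times, directions and ranks of the shocks remain arbitrary. For small $\kappa=p\delta$, in the ranges specified in Sections~\ref{sec:main} and~\ref{sec:bench}, we obtain two results.

First, the minimax average loss over all strategies that rebalance every $n$ days is of order $\kappa^{2/3}+n\delta$. The term $\kappa^{2/3}$ is unavoidable already for smoothly varying covariance matrices. An investor who trades often enough thus pays only a constant factor for the upward jumps, although these jumps can make the GMV weights as rough as a random walk.

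Second, this rate is out of reach for \eqref{dyn}, for rolling and expanding windows, and for exponential smoothing across windows. Their worst-case loss is of order at least $\kappa^{1/2}$ under any choice of nonnegative weights. The choice between a short and a long memory has to be made separately for each direction in the space of portfolios.

The gap has a simple source. Under \eqref{persist} the GMV portfolio can move quickly only in directions whose variance has risen. The rise persists, so these directions can be learned from the data. Our strategy feeds thresholded estimates of the rises, on all time scales, into a Kalman-type recursion. Several ingredients are known: the regression form of the GMV problem \citep{km}, pathwise inequalities for recursive least squares \citep{vovk,mvc}, covariance estimation under four moments \citep{mz}, and aggregation by gradient descent \citep{zink}. The exponents $2/3$ and $1/2$ parallel the gap between nonlinear and linear smoothing of functions of bounded variation \citep{dj,baby}. That gap is closed by adapting the bandwidth over time. The present one remains when the weights are chosen optimally at every date.

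Section~\ref{sec:main} introduces the model and the strategy and states the matching bounds. Section~\ref{sec:bench} treats the benchmark strategies, and Section~\ref{sec:summary} summarizes. All proofs are in the appendix.

\section{Dynamic estimation of the GMV portfolio under persistent shocks}\label{sec:main}

Let the returns $\by_1,\dots,\by_N\in\mathbb{R}^p$ be adapted to a filtration $(\cF_t)$, with $\E(\by_t\mid\cF_{t-1})=\mathbf{0}$ and $\bSigma_t=\E(\by_t\by_t^\top\mid\cF_{t-1})$. The filtration may contain latent variables, whereas the investor observes only the returns. Fix a known positive definite matrix $\bSigma_0$ and constants $B\ge2$ and $\nu\ge3$. The class $\mathcal{M}(\delta,B,\nu)$ consists of all such markets that satisfy, almost surely and for all $t\ge1$,
\begin{description}
\item[(A1)] $\bSigma_{t+1}\succeq e^{-\delta}\bSigma_t$;
\item[(A2)] $B^{-1}\bSigma_0\preceq\bSigma_t\preceq B\bSigma_0$;
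\item[(A3)] $\E((\bw^\top\by_t)^4\mid\cF_{t-1})\le\nu(\bw^\top\bSigma_t\bw)^2$ for every $\bw\in\mathbb{R}^p$.
\end{description}
The matrix $\bSigma_0$ is a rough risk model. Its spectrum is unrestricted, so strong factors are allowed.

A strategy with rebalancing interval $n\ge1$ holds on the days $in+1,\dots,(i+1)n$ one portfolio, computed from $\by_1,\dots,\by_{in}$. If $\bw_t$ is held on day $t$, the risk of the strategy is
\begin{equation}\label{risk}
\mathcal{R}=\frac1N\sum_{t=1}^N\E\,r_t(\bw_t),\qquad r_t(\bw)=\frac{\bw^\top\bSigma_t\bw}{V_t}-1,\qquad V_t=\frac1{\bOne^\top\bSigma_t^{-1}\bOne}.
\end{equation}
Each portfolio is thus evaluated on days that follow its construction. In this section we assume
\begin{equation}\label{range}
\frac1p\le\kappa=p\delta\le\frac1{20},\qquad n\delta\le\frac1{20},\qquad N\ge p\kappa^{-4/3}.
\end{equation}

We use regression coordinates. Let $\bb$ be the GMV portfolio of $\bSigma_0$, and scale the returns so that $\bb^\top\bSigma_0\bb=1$. Put $d=p-1$, and choose a $p\times d$ matrix $\bZ$ with $\bZ^\top\bOne=\mathbf{0}$ and $\bZ^\top\bSigma_0\bZ=\bI$. Every portfolio equals $\bb-\bZ\bbeta$ for a unique $\bbeta\in\mathbb{R}^d$, with which we identify it. Its return is $\eta_t-\bbeta^\top\bx_t$, where $\eta_t=\bb^\top\by_t$ and $\bx_t=\bZ^\top\by_t$. Its conditional variance is
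\begin{equation}\label{reg}
V_t+(\bbeta-\bbeta_t)^\top\bGamma_t(\bbeta-\bbeta_t),\qquad\bGamma_t=\bZ^\top\bSigma_t\bZ,
\end{equation}
where $\bbeta_t$ is the GMV portfolio of day $t$. The triple $(\bGamma_t,\bbeta_t,V_t)$ determines $\bSigma_t$, and $\bSigma_0$ corresponds to $(\bI,\mathbf{0},1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Condition (A2) gives
\begin{equation}\label{band}
B^{-1}\bI\preceq\bGamma_t\preceq B\bI,\qquad B^{-1}\le V_t\le B,\qquad|\bbeta_t|\le B .
\end{equation}

\subsection{Dynamic shrinkage along detected shocks}\label{sec:strategy}

The strategy has three parts.

\emph{Detection of shocks.} For $k\ge0$ put $n_k=2^kp$ and $a_k=2^{-k/2}$, and divide time into blocks $I_{k,j}=\{(j-1)n_k+1,\dots,jn_k\}$. Let $\mathcal{N}$ be a $1/4$-net of the unit sphere of $\mathbb{R}^d$ with at most $9^d$ points. Define $\hat\bGamma_{k,j}$ as the minimizer of
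\begin{equation}\label{robust}
\max_{\bv\in\mathcal{N}}\Big|\bv^\top\bGamma\bv-\frac1{n_k}\sum_{t\in I_{k,j}}\min\{(\bv^\top\bx_t)^2,a_k^{-1}\}\Big|
\quad\text{over}\quad B^{-1}\bI\preceq\bGamma\preceq B\bI,
\end{equation}
with ties broken by the smallest Frobenius norm. Set $C_1=8\nu B^2+16$ and $\tau_k=(2B^2C_1+3B)a_k$. For a symmetric matrix $\bA$, let $[\bA]_\tau$ be obtained by setting all eigenvalues that do not exceed $\tau$ to zero. For $j\ge4$ put
\begin{equation}\label{shock}
\hat\bD_{k,j}=\hat\bGamma_{k,j-3}^{-1}-\hat\bGamma_{k,j}^{-1},\qquad
\bR_{k,j}=\frac{[\hat\bD_{k,j}]_{2\tau_k}}{n_ka_k},
\end{equation}
and let $\bR_{k,j}=\mathbf{0}$ for $0\le j\le3$. The range of $\bR_{k,j}$ is spanned by the directions whose variance has risen significantly on the time scale $n_k$.

\emph{Daily shrinkage.} Fix a depth $K\ge0$ and define
\begin{equation}\label{Q}
\bQ_t=\sum_{\substack{0\le k\le K,\ j\ge1\\ jn_k=t}}(\bR_{k,j}+\bR_{k,j-1})+\frac{1_{\{n_K\text{ divides }t\}}}{n_K}\,\bI .
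\end{equation}
Start from $\hat\bbeta_1=\mathbf{0}$ and $\bP_1=\bI/n_K$. With $e_t=\eta_t-\hat\bbeta_t^\top\bx_t$ and $h_t=\bx_t^\top\bP_t\bx_t$, update
\begin{equation}\label{kalman}
\hat\bbeta_{t+1}=\hat\bbeta_t+\frac{e_t}{1+h_t}\bP_t\bx_t,\qquad
\bP_{t+1}=(\bP_t^{-1}+\bx_t\bx_t^\top)^{-1}+\bQ_t .
\end{equation}
For $\bx_t\ne\mathbf{0}$ the first equation is \eqref{dyn} with a window of one day and $\psi_t=h_t/(1+h_t)$. A one-day window has many sample GMV portfolios, namely all portfolios with zero return on that day. The recursion shrinks the one nearest to $\hat\bbeta_t$ in the metric $\bP_t^{-1}$. A detected shock enlarges $\bP_t$ in its own direction, so that the portfolio adjusts faster there.

\emph{Choice of depth and rebalancing.} Run \eqref{kalman} for the $J=\lfloor\log_2p\rfloor+1$ depths $K=0,\dots,J-1$. Let $\bbeta_t^{(K)}$ be the projection of the resulting $\hat\bbeta_t$ onto the ball of radius $B$. For a probability vector $\pi$ put $\ell_t(\pi)=(\eta_t-\sum_K\pi_K\bx_t^\top\bbeta_t^{(K)})^2$. Starting from uniform weights, let $\pi_{t+1}$ be the projection of $\pi_t-(Jt)^{-1/2}\nabla\ell_t(\pi_t)$ onto the simplex, and set $\tilde\bbeta_t=\sum_K\pi_{t,K}\bbeta_t^{(K)}$. The investor holds $\bb$ during the first $n$ days. In each later period the investor holds the average of $\tilde\bbeta_t$ over the preceding period.

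The strategy depends on neither $\delta$ nor $N$.

\begin{theorem}\label{th:upper}
Under \eqref{range}, the strategy of Section~\ref{sec:strategy} satisfies
\[
\sup_{\mathcal{M}(\delta,B,\nu)}\mathcal{R}\le C\,(\kappa^{2/3}+n\delta),
\]
where $C$ depends only on $B$ and $\nu$.
\end{theorem}

The proof is in the appendix. Informally, a shock that raises the variance in some direction by a fraction $a$ becomes visible after about $p/a^2$ days. By Lemma~\ref{lem:order}, the squared displacement of the GMV portfolio that it causes is at most $a$ times the accompanying rise of $V_t$. Such rises can only offset the decay, so they average $O(\delta)$ per day. Shocks of size $a$ that are still undetected therefore cost about $\kappa/a$. A memory of $p/a^2$ days adds an estimation error of about $a^2$, and the two terms balance at $a=\kappa^{1/3}$.

\subsection{Optimality of the rate}

\begin{theorem}\label{th:lower}
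Under \eqref{range}, every strategy with rebalancing interval $n$ satisfies
\[
\sup_{\m!athcal{M}(\delta,B,\nu)}\mathcal{R}\ge\gamma\,(\kappa^{2/3}+n\delta)
\]
with an absolute constant $\gamma>0$. The bound holds already for independent normal returns with deterministic covariance matrices.
\end{theorem}

We close the section with three remarks.

\begin{remark}
The rate $\kappa^{2/3}$ of daily trading is retained if and only if $n=O(p\kappa^{-1/3})$. This interval is much shorter than the memory $n_K\asymp p\kappa^{-2/3}$ selected in the proof. No relation between $n$ and $p$ is required, so windows with singular sample covariance matrices are covered.
\end{remark}

\begin{remark}
Parametric volatility models usually satisfy (A2) only with high probability. Suppose that (A1) and (A3) hold, and that (A2) holds for all $t\le N$ with probability at least $1-\alpha$. Then Theorem~\ref{th:upper} remains true for the loss $\min(r_t,1)$, with $\alpha$ added to the bound. Indeed, the first violation occurs at a predictable time. From that time on, replace the returns by normal ones with the last admissible covariance matrix, or with $\bSigma_0$ if there is none. The modified market lies in the class.
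\end{remark}

\begin{remark}\label{rem:comp}
The net in \eqref{robust} has exponential size. It serves only to obtain Lemma~\ref{lem:block} from four moments. If the returns are conditionally sub-Gaussian, one may instead use the sample second moment matrix of the block, with eigenvalues clipped to $[B^{-1},B]$. Lemma~\ref{lem:block} then follows, with another $C_1$, from Bernstein's inequality and the same net argument, and the strategy runs in polynomial time.
\end{remark}

\section{Comparison with benchmark strategies}\label{sec:bench}

Let $n>p$, and let $\bS_j$ be the sample second moment matrix of the $j$th window of $n$ days. For a probability vector $\omega$ on $\{1,\dots,i\}$, let $\hat\bw(\omega)$ be the GMV portfolio of $\sum_j\omega_j\bS_j$. Denote by $\mathcal{L}_i$ the convex hull of $\bb$ and all portfolios $\hat\bw(\omega)$, with $\mathcal{L}_0=\{\bb\}$.

The set $\mathcal{L}_i$ contains the rolling window, expanding window and exponentially weighted portfolios built from these windows. It also contains the zero-mean versions of both the non-overlapping and the overlapping strategies of \citet{bpt}, with target $\bb$ and any intensities in $[0,1]$. We give the benchmark the advantage of an oracle and define
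\[
r_t^{\mathrm{lin}}=\inf_{\bw\in\mathcal{L}_i}r_t(\bw),\qquad in<t\le(i+1)n .
\]

\begin{theorem}\label{th:linear}
For every $\bar c\in(0,1)$ there are $\kappa_1,\gamma_1>0$ with the following property. Fix $0<\kappa\le\kappa_1$, $c\in[\kappa^{1/2},\bar c]$ and an integer $T\ge c/\kappa$. Let $p\to\infty$ with $\delta=\kappa/p$, $n=\lceil p/c\rceil$ and $N=nT$. Then there are markets in $\mathcal{M}(\delta,2,3)$, with independent normal returns and deterministic covariance matrices, for which
\[
\liminf_{p\to\infty}\frac1N\sum_{t=1}^N\E\,r_t^{\mathrm{lin}}\ge\gamma_1\kappa^{1/2}.
\]
\end{theorem}

For $T\ge c\kappa^{-4/3}$ and small $\kappa$, Theorem~\ref{th:upper} gives the bound $C(\kappa^{2/3}+\kappa/c)$ in the same markets and with the same rebalancing dates. For fixed $c$, the oracle benchmark is therefore worse by a factor of order at least $\kappa^{-1/6}$. In the markets used in the proof, each window brings a shock to a new group of directions. A short memory is then too noisy in the quiet directions, and a long memory is out of date in the shocked ones.

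\section{Summary}\label{sec:summary}

When covariance shocks decay at rate at most $\delta$, and under (A2), (A3) and \eqref{range}, the minimax loss for following the GMV portfolio is of order $(p\delta)^{2/3}+n\delta$. Shrinkage towards the holding portfolio attains this rate once the speed of adjustment depends on the direction. With scalar weights on past windows the exponent drops from $2/3$ to at most $1/2$.

The results concern rates. The constants are not optimized, and we have not studied the strategy numerically. The returns are assumed to be centered, and the strategy needs $\bSigma_0$, $B$ and $\nu$ as inputs. We do not know whether (A2) can be dropped under daily rebalancing, or whether the rate is attainable in polynomial time under four moments alone.

\section{Appendix: Proofs}

We first establish five lemmas and then prove the theorems. The letter $C$ denotes constants that depend only on $B$ and $\nu$, and $\E_t=\E(\,\cdot\mid\cF_{t-1})$. For $\bA\succeq\mathbf{0}$ and $\bz$ in the range of $\bA$ we put
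\[
q(\bz;\bA)=\bz^\top\bA^+\bz=\sup_{\bff}\,(2\bff^\top\bz-\bff^\top\bA\bff),
\]
where $\bA^+$ is the Moore--Penrose inverse. The last expression shows that
\begin{equation}\label{subadd}
q(\bz+\bz';\bA+\bA')\le q(\bz;\bA)+q(\bz';\bA').
\end{equation}

\begin{lemma}\label{lem:order}
Let the positive definite matrices $\bSigma$ and $\bSigma'$ have coordinates $(\bGamma,\bbeta,V)$ and $(\bGamma',\bbeta',V')$. Then $\bSigma\preceq\bSigma'$ if and only if $V\le V'$, $\bGamma\preceq\bGamma'$ and
\[
\big(\bff^\top(\bbeta'-\bbeta)\big)^2\le(V'-V)\,\bff^\top(\bGamma^{-1}-\bGamma'^{-1})\bff\quad\text{for all }\bff\in\mathbb{R}^d .
\]
\end{lemma}

\begin{proof}
The inverse covariance matrix of $(\bx,\eta)$ has the quadratic form $(\bff,u)\mapsto\bff^\top\bGamma^{-1}\bff+(u-\bff^\top\bbeta)^2/V$. Hence $\bSigma\preceq\bSigma'$ if and only if
\[
\frac{(u-\bff^\top\bbeta')^2}{V'}-\frac{(u-\bff^\top\bbeta)^2}{V}\le\bff^\top(\bGamma^{-1}-\bGamma'^{-1})\bff\quad\text{for all }\bff,u .
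\]
The choice $\bff=\mathbf{0}$ forces $V\le V'$. If $V<V'$, the supremum of the left side over $u$ is $(\bff^\top(\bbeta'-\bbeta))^2/(V'-V)$. If $V=V'$, it is zero when $\bff^\top(\bbeta'-\bbeta)=0$ and infinite otherwise.
\end{proof}

For a market in $\mathcal{M}(\delta,B,\nu)$ and $s\le s'$ define
\[
\bD(s,s')=\bGamma_s^{-1}-e^{-\delta(s'-s)}\bGamma_{s'}^{-1},\qquad\Psi_s=\log V_s+\delta s,\qquad\Theta_s=\delta Bds-\tr\bGamma_s^{-1}.
\]
By (A1) and \eqref{band}, $\bD(s,s')\succeq\mathbf{0}$ and $\tr\bD(s,s')\le\Theta_{s'}-\Theta_s$, and the sequences $\Psi$ and $\Theta$ are nondecreasing. Since \eqref{range} implies $\delta N\ge1$,
\begin{equation}\label{budget}
\Psi_N-\Psi_1\le C\delta N,\qquad\Theta_N-\Theta_1\le C\kappa N .
\end{equation}
Suppose that $\delta(s'-s)\le1$. Then $e^{\delta(s'-s)}V_{s'}-V_s\le eB(\Psi_{s'}-\Psi_s)$, and Lemma~\ref{lem:order} applied to $\bSigma_s\preceq e^{\delta(s'-s)}\bSigma_{s'}$ gives
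\begin{equation}\label{key}
\big(\bff^\top(\bbeta_{s'}-\bbeta_s)\big)^2\le C(\Psi_{s'}-\Psi_s)\,\bff^\top\bD(s,s')\bff,\qquad
|\bbeta_{s'}-\bbeta_s|^2\le C(\Psi_{s'}-\Psi_s).
\end{equation}
For $s<1$ we set $\bbeta_s=\bbeta_1$ and $\Psi_s=\Psi_1$. For every integer $l\le1/\delta$, \eqref{budget} and \eqref{key} yield
\begin{equation}\label{lag}
\sum_{t=1}^N\max_{t-l\le s\le t}|\bbeta_t-\bbeta_s|^2\le C\sum_{t=1}^N(\Psi_t-\Psi_{t-l})\le Cl\delta N .
\end{equation}

\begin{lemma}\label{lem:block}
Let $\bar\bGamma_{k,j}$ be the average of $\bGamma_t$ over $I_{k,j}$. With probability at least $1-e^{-p}$ we have $\|\hat\bGamma_{k,j}-\bar\bGamma_{k,j}\|\le C_1a_k$.
\end{lemma}

\begin{proof}
Fix $\bv\in\mathcal{N}$. Put $z_t=(\bv^\top\bx_t)^2$, $\xi_t=\min(a_kz_t,1)$ and $Y_t=\xi_t-\E_t\xi_t$. Then $|Y_t|\le1$ and $\E_tY_t^2\le\nu B^2a_k^2$, so $\E_te^{\pm Y_t}\le\exp(\nu B^2a_k^2)$. Since $n_ka_k^2=p$, Markov's inequality shows that $|\sum_{t\in I_{k,j}}Y_t|\le(\nu B^2+4)p$ outside an event of probability $2e^{-4p}$. Moreover,
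\[
0\le\E_t(z_t-\xi_t/a_k)\le a_k\E_tz_t^2\le\nu B^2a_k .
\]
Take a union bound over $\mathcal{N}$ and note that $2\cdot9^de^{-4p}\le e^{-p}$. Outside an event of probability $e^{-p}$, the criterion \eqref{robust} at $\bar\bGamma_{k,j}$ is then at most $(2\nu B^2+4)a_k$. As $\bar\bGamma_{k,j}$ is feasible, the same holds at $\hat\bGamma_{k,j}$. Finally, $\|\bA\|\le2\max_{\bv\in\mathcal{N}}|\bv^\top\bA\bv|$ for symmetric $\bA$.
\end{proof}

\begin{lemma}\label{lem:path}
The recursion \eqref{kalman} satisfies the following inequalities for all data.
\begin{enumerate}
\item[(i)] If $\bu_{t+1}-\bu_t$ lies in the range of $\bQ_t$ for every $t<N$, then
\[
\sum_{t=1}^N\frac{e_t^2}{1+h_t}\le n_K|\bu_1|^2+\sum_{t=1}^N(\eta_t-\bu_t^\top\bx_t)^2+\sum_{t<N}q(\bu_{t+1}-\bu_t;\bQ_t).
\]
\item[(ii)] $\displaystyle\sum_{t=1}^N\log(1+h_t)\le d\log2+\sum_{t<N}\log\det(\bI+n_K\bQ_t)+\frac1{n_K}\sum_{t=1}^N|\bx_t|^2$.
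\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bP_t'=(\bP_t^{-1}+\bx_t\bx_t^\top)^{-1}=\bP_t-\bP_t\bx_t\bx_t^\top\bP_t/(1+h_t)$. Completing the square gives
\[
q(\bu_t-\hat\bbeta_t;\bP_t)+(\eta_t-\bu_t^\top\bx_t)^2=q(\bu_t-\hat\bbeta_{t+1};\bP_t')+\frac{e_t^2}{1+h_t}.
\]
By \eqref{subadd}, $q(\bu_{t+1}-\hat\bbeta_{t+1};\bP_{t+1})\le q(\bu_t-\hat\bbeta_{t+1};\bP_t')+q(\bu_{t+1}-\bu_t;\bQ_t)$. Summation over $t$ proves (i).

For (ii) put $\Phi(\bA)=\log\det(\bI+n_K\bA)$. On positive semidefinite matrices $\Phi$ is nonnegative and subadditive, so $\Phi(\bP_{t+1})\le\Phi(\bP_t')+\Phi(\bQ_t)$. The formula for the determinant of a rank-one update gives
\[
\Phi(\bP_t')-\Phi(\bP_t)=\log\frac{1+\bx_t^\top\bP_t(\bI+n_K\bP_t)^{-1}\bx_t}{1+h_t}\le\frac{|\bx_t|^2}{n_K}-\log(1+h_t).
\]
Sum over $t$ and use $\Phi(\bP_1)=d\log2$.
\end{proof}

\begin{lemma}\label{lem:depth}
Assume \eqref{range}, and let $K$ be the largest integer with $4\kappa2^{3K/2}\le1$. Then $0\le K\le J-1$, and every market in $\mathcal{M}(\delta,B,\nu)$ satisfies
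\[
\E\sum_{t=1}^N|\bbeta_t^{(K)}-\bbeta_t|^2\le CN\kappa^{2/3}.
\]
\end{lemma}

\begin{proof}
The bounds on $K$ follow from $1/p\le\kappa\le1/20$. The choice of $K$ and \eqref{range} also give $4\delta n_k\le a_k$ for $k\le K$, and
\begin{equation}\label{sizes}
\kappa2^{K/2}+2^{-K}+\frac{n_K}N+(K+1)^2e^{-p}\le C\kappa^{2/3}.
\end{equation}
Below, $j$ ranges over $0\le j\le N/n_k$. Call the pair $(k,j)$ \emph{good} if $j\ge4$ and the conclusion of Lemma~\ref{lem:block} holds for both $I_{k,j-3}$ and $I_{k,j}$. Otherwise call it \emph{bad}. For $j\ge4$ the pair is bad with probability at most $2e^{-p}$.

\emph{Step 1: the shock estimates bound the true shocks from both sides.} Let $(k,j)$ be good. We claim that
\begin{equation}\label{sandwich}
\bD(s,s')-\tau_k\bI\ \preceq\ \hat\bD_{k,j}\ \preceq\ \bD\big((j-4)n_k+1,\,jn_k\big)+\tau_k\bI
\end{equation}
whenever $(j-3)n_k\le s\le s'\le(j-1)n_k$. By Lemma~\ref{lem:block}, $\hat\bD_{k,j}$ differs from $\bar\bD=\bar\bGamma_{k,j-3}^{-1}-\bar\bGamma_{k,j}^{-1}$ by at most $2B^2C_1a_k$ in norm. All days involved are less than $4n_k$ apart, and $4\delta n_k\le a_k\le1$. Hence (A1) gives
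\[
\bD(s,s')\preceq e^{a_k}\bar\bGamma_{k,j-3}^{-1}-e^{-a_k}\bar\bGamma_{k,j}^{-1}\preceq\bar\bD+3Ba_k\bI .
\]
With $s_0=(j-4)n_k+1$ and $s_1=jn_k$ it also gives
\[
\bar\bD\preceq e^{\delta n_k}\bGamma_{s_0}^{-1}-e^{-\delta n_k}\bGamma_{s_1}^{-1}\preceq\bD(s_0,s_1)+2Ba_k\bI .
\]
This proves \eqref{sandwich}.

\emph{Step 2: the cost of reacting to shocks.} Let $(k,j)$ be good. By the right inequality in \eqref{sandwich} and Weyl's inequality, each eigenvalue $\mu>2\tau_k$ of $\hat\bD_{k,j}$ is at most twice the corresponding eigenvalue of $\bD(s_0,s_1)$. Such an eigenvalue exceeds $a_k$, so
\[
\log(1+2^{K-k}\mu/a_k)\le(K-k+1)\mu/a_k .
\]
With $\Phi$ as in the proof of Lemma~\ref{lem:path}, it follows that
\[
\Phi(\bR_{k,j})\le2(K-k+1)\,2^{k/2}\,(\Theta_{jn_k}-\Theta_{(j-4)n_k+1}).
\]
For a bad pair, $\Phi(\bR_{k,j})=0$ if $j\le3$, and $\Phi(\bR_{k,j})\le d\log(1+B2^K)$ otherwise. Sum over $j$ with \eqref{budget}, and then over $k$ with $\sum_{k\le K}(K-k+1)2^{k/2}\le C2^{K/2}$. This gives
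\[
\E\sum_{k,j}\Phi(\bR_{k,j})\le CN\big(\kappa2^{K/2}+(K+1)e^{-p}\big).
\]
Each $\bR_{k,j}$ enters \eqref{Q} at most twice. The multiple of $\bI$ in \eqref{Q} contributes at most $(N/n_K)\,d\log2$ to $\sum_t\Phi(\bQ_t)$, and $\E|\bx_t|^2\le Bd$. Lemma~\ref{lem:path}(ii) and \eqref{sizes} now yield
\begin{equation}\label{leverage}
\E\sum_{t=1}^N\log(1+h_t)\le CN\kappa^{2/3}.
\end{equation}

\emph{Step 3: a comparison path.} For $t\in I_{k,j+1}$ put $\bbeta_{k}(t)=\bbeta_{(j-1)n_k}$. For $k<K$ the difference $\bbeta_k(t)-\bbeta_{k+1}(t)$ is constant on $I_{k,j+1}$, and we denote it by $\bv_{k,j}$. Also put $\bv_{K,j}=\bbeta_{(j-1)n_K}-\bbeta_{(j-2)n_K}$. In all cases $\bv_{k,j}=\bbeta_{s'}-\bbeta_s$ with $s'=(j-1)n_k$ and $s\in\{(j-2)n_k,(j-3)n_k\}$.

If $(k,j)$ is good, let $\bc_{k,j}$ be the orthogonal projection of $\bv_{k,j}$ onto the range of $\bR_{k,j}$. If it is bad, let $\bc_{k,j}=\mathbf{0}$. Define
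\[
\bu_t=\bbeta_K(t)+\sum_{k<K}\bc_{k,j(k,t)},\qquad\text{where }t\in I_{k,j(k,t)+1}.
\]
The vector $\bu_t$ is $\cF_{t-1}$-measurable and $\bu_1=\bbeta_1$. Telescoping over $k$ gives
\begin{equation}\label{tele}
\bbeta_0(t)-\bu_t=\sum_{k<K}\big(\bv_{k,j(k,t)}-\bc_{k,j(k,t)}\big).
\end{equation}

Let $\Delta_{k,j}=\Psi_{(j-1)n_k}-\Psi_{(j-3)n_k}$. For a good pair, \eqref{key} and the left inequality in \eqref{sandwich} imply
\[
(\bff^\top\bv_{k,j})^2\le C\Delta_{k,j}\,\bff^\top(\hat\bD_{k,j}+\tau_k\bI)\bff\quad\text{for all }\bff .
\]
On the kernel of $\bR_{k,j}$ the quadratic form on the right is at most $3\tau_k|\bff|^2$. On its range it is at most $\frac32n_ka_k\,\bff^\top\bR_{k,j}\bff$. The choices $\bff=\bv_{k,j}-\bc_{k,j}$ and $\bff=\bR_{k,j}^+\bc_{k,j}$ therefore give
\[
n_k|\bv_{k,j}-\bc_{k,j}|^2+q(\bc_{k,j};\bR_{k,j})\le Cn_ka_k\Delta_{k,j}.
\]
For a bad pair the left side is at most $4B^2n_k$. By \eqref{budget} we have $\sum_j\Delta_{k,j}\le C\delta N$. Since $n_ka_k\delta=\kappa2^{k/2}$, we obtain for each $k\le K$
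\begin{equation}\label{level}
\E\sum_j\Big(n_k|\bv_{k,j}-\bc_{k,j}|^2+q(\bc_{k,j};\bR_{k,j})\Big)\le C\big(N\kappa2^{k/2}+n_k+Ne^{-p}\big).
\end{equation}
The first two terms on the right grow geometrically in $k$. Apply Minkowski's inequality to \eqref{tele}, and bound $\bbeta_0(t)-\bbeta_t$ by \eqref{lag} with $l=2p$. Together with \eqref{sizes} this gives
\begin{equation}\label{approx}
\E\sum_{t=1}^N|\bu_t-\bbeta_t|^2\le CN\kappa^{2/3}.
\end{equation}

The increment $\bu_{t+1}-\bu_t$ is the sum of $\bc_{k,j}-\bc_{k,j-1}$ over all $k<K$ with $t=jn_k$, plus $\bc_{K,j}+(\bv_{K,j}-\bc_{K,j})$ if $t=jn_K$. Each piece lies in the range of its own term of \eqref{Q}, the last piece being matched with $\bI/n_K$. By \eqref{subadd}, \eqref{level} and \eqref{sizes},
\[
\E\sum_{t<N}q(\bu_{t+1}-\bu_t;\bQ_t)\le\E\Big(2\sum_{k,j}q(\bc_{k,j};\bR_{k,j})+n_K\sum_j|\bv_{K,j}-\bc_{K,j}|^2\Big)\le CN\kappa^{2/3}.
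\]
By \eqref{reg}, $\E_t(\eta_t-\bu_t^\top\bx_t)^2\le V_t+B|\bu_t-\bbeta_t|^2$. Lemma~\ref{lem:path}(i) and \eqref{approx} thus give
\begin{equation}\label{regret}
\E\sum_{t=1}^N\Big(\frac{e_t^2}{1+h_t}-V_t\Big)\le CN\kappa^{2/3}.
\end{equation}

\emph{Step 4: removal of the factor $1+h_t$.} Let $X_t=(\hat\bbeta_t-\bbeta_t)^\top\bGamma_t(\hat\bbeta_t-\bbeta_t)$ and $H_t=\E_th_t$, so that $\E_te_t^2=V_t+X_t$. The variable $h_t$ is a sum of squares of linear forms in $\bx_t$ with $\cF_{t-1}$-measurable coefficients. Hence (A3) and Minkowski's inequality give $\E_th_t^2\le\nu H_t^2$. By the Cauchy--Schwarz inequality,
\[
\E_t\frac{e_t^2}{1+h_t}\ge\E_te_t^2-\E_t(e_t^2h_t)\ge(V_t+X_t)(1-\nu H_t).
\]
We use this bound when $H_t\le1/(2\nu)$, and nonnegativity of the left side otherwise. In both cases
\[
\min(1,X_t)\le2\Big(\E_t\frac{e_t^2}{1+h_t}-V_t\Big)+C\min(1,H_t).
\]
By the Paley--Zygmund inequality, $h_t\ge H_t/2$ with conditional probability at least $1/(4\nu)$. Therefore $\min(1,H_t)\le C\,\E_t\log(1+h_t)$. Finally, $|\bbeta_t|\le B$ implies $|\bbeta_t^{(K)}-\bbeta_t|^2\le\min(4B^2,BX_t)$. The lemma follows from \eqref{leverage} and \eqref{regret}.
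\end{proof}

For the lower bounds we use the following \emph{shock market}. Let $\epsilon\le1/20$ and $n\delta\le\epsilon$, and put $L=\lceil\epsilon/(n\delta)\rceil$, so that $\epsilon\le Ln\delta\le2\epsilon$. Assume that $L\le d$. Choose $L$ disjoint groups of $g=\lfloor d/L\rfloor$ coordinates, and put $\sigma^2=\epsilon n\delta/(4g)$.

Divide time into windows of $n$ days and into cycles of $L$ windows. The $l$th group is shocked on the first day of the $l$th window of every cycle. The parameters are as follows.
\begin{itemize}
\item $\bGamma_t$ is diagonal. A coordinate that was last shocked $s$ days ago, $0\le s<Ln$, has entry $e^{\delta(Ln-s)}$. For this purpose the schedule of shocks is extended periodically into the past. Coordinates outside the groups have entry one.
\item $V_t=e^{-\delta s}$ if the current window started $s$ days ago, $0\le s<n$.
\item The coordinates of $\bbeta_t$ start at zero and change only when shocked. In odd cycles they are set to $\pm\sigma$, with new independent uniform signs. In even cycles they are reset to zero.
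\end{itemize}
Given the signs, the returns are independent and normal.

\begin{lemma}\label{lem:market}
For every choice of signs, the shock market belongs to $\mathcal{M}(\delta,2,3)$ and satisfies $r_t(\bbeta)\ge|\bbeta-\bbeta_t|^2$ for all $\bbeta$.
\end{lemma}

\begin{proof}
We have $\bI\preceq\bGamma_t\preceq e^{2\epsilon}\bI$, $e^{-\epsilon}\le V_t\le1$ and $|\bbeta_t|^2\le Lg\sigma^2\le\epsilon^2$. The bound on $r_t$ follows from \eqref{reg}. The covariance matrix of $(\bx_t,\eta_t)$ has its eigenvalues in $[e^{-\epsilon}(1-\epsilon)^2,e^{2\epsilon}(1+\epsilon)^2]\subset[1/2,2]$, which is (A2). Normality gives (A3).

For (A1), apply Lemma~\ref{lem:order} to $\bSigma=\bSigma_t$ and $\bSigma'=e^\delta\bSigma_{t+1}$. We always have $V'\ge V$ and $\bGamma'\succeq\bGamma$, and $\bbeta'=\bbeta$ unless $t+1$ is a shock day. On a shock day, $V'-V=e^\delta(1-e^{-n\delta})\ge e^\delta n\delta/2$. On the shocked group, the diagonal entries of $\bGamma^{-1}-\bGamma'^{-1}$ equal $e^{-\delta}(1-e^{-Ln\delta})\ge e^{-\delta}\epsilon/2$. The product of these bounds is $\epsilon n\delta/4=g\sigma^2=|\bbeta'-\bbeta|^2$, as required.
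\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The functions $\ell_t$ are convex, and the simplex has squared diameter at most two. The regret bound of \citet{zink} for projected gradient descent with steps $(Jt)^{-1/2}$ states that, for every $\pi$,
\[
\sum_{t=1}^N\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\le\sqrt{JN}+\frac12\sum_{t=1}^N\frac{|\nabla\ell_t(\pi_t)|^2}{\sqrt{Jt}} .
\]
By (A3) and $|\bbeta_t^{(K)}|\le B$, we have $\E|\nabla\ell_t(\pi_t)|^2\le CJ$. The expectation of the right side is therefore at most $C\sqrt{JN}$. This is at most $CN\kappa^{2/3}$, because $J\le p$ and $N\ge p\kappa^{-4/3}$. Let $\pi$ be the point mass at the depth of Lemma~\ref{lem:depth}. Using \eqref{reg} and \eqref{band}, we obtain
\[
\E\sum_{t=1}^N|\tilde\bbeta_t-\bbeta_t|^2\le CN\kappa^{2/3}.
\]
Let $t>n$, and let $\mathcal{I}$ be the holding period before the one containing $t$. By convexity,
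\[
r_t(\bw_t)\le\frac{2B^2}n\sum_{s\in\mathcal{I}}|\tilde\bbeta_s-\bbeta_s|^2+2B^2\max_{t-2n\le s\le t}|\bbeta_s-\bbeta_t|^2 .
\]
Sum over $t$ and apply \eqref{lag} with $l=2n$. The first $n$ days contribute at most $Cn\le Cn\delta N$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We prove the bounds of order $\kappa^{2/3}$ and $n\delta$ separately. In each case we average over random signs, and the bound then holds for at least one fixed choice of signs.

For the first bound we use Assouad's method \citep[Chapter~2]{tsy}. Put $H=\lfloor(d/\delta^2)^{1/3}\rfloor$, so that $\kappa^{1/3}/4\le\delta H\le\kappa^{1/3}$ and $H\le N$. Take independent normal returns with $\bGamma_t=\bI$, $V_t=1$ and
\[
\bbeta_t=\delta\operatorname{dist}(t,H\mathbb{Z})\,d^{-1/2}\boldsymbol{\xi}_{\lceil t/H\rceil},
\]
where the vectors $\boldsymbol{\xi}_i$ are independent and uniform on $\{-1,1\}^d$. Then $|\bbeta_{t+1}-\bbeta_t|^2\le\delta^2\le(e^\delta-1)(1-e^{-\delta})$, so (A1) holds by Lemma~\ref{lem:order}. Since $|\bbeta_t|\le\kappa^{1/3}/2<1/5$, (A2) holds with $B=2$.

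Changing one sign changes the law of the whole sample by a Kullback--Leibler divergence of at most $H(\delta H)^2/(2d)\le1/2$. By Pinsker's inequality, every guess of that sign is wrong with probability at least $1/4$. Hence every strategy has $\E\,r_t\ge\delta^2\operatorname{dist}(t,H\mathbb{Z})^2/4$. The average of this bound over $t\le N$ is at least a constant multiple of $(\delta H)^2$, and thus of $\kappa^{2/3}$.

For the second bound we may assume $n\ge p$, since otherwise $n\delta\le\kappa\le\kappa^{2/3}$. Take the shock market with $\epsilon=1/20$. It is well defined, because $L\le2\epsilon/\kappa\le p/10\le d$. In a window of an odd cycle, the portfolio is chosen before the first day. It is therefore independent of the $g$ signs drawn on that day. By Lemma~\ref{lem:market}, $\E\,r_t\ge g\sigma^2=n\delta/80$ throughout the window. At least half of the days belong to odd cycles.
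\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Take the shock market with a small $\epsilon=\epsilon(\bar c)$ to be fixed below, and let $\kappa_1^{1/2}=\epsilon/6$. As $p\to\infty$, $n\delta\to\kappa/c\le\kappa^{1/2}$ and $L$ stays bounded. Put $m=\lceil\kappa^{1/2}/(n\delta)\rceil$. For large $p$,
\begin{equation}\label{m}
\kappa^{1/2}\le mn\delta\le3\kappa^{1/2},\qquad m\le L/2,\qquad L\le T .
\end{equation}
Hence at least one fifth of the $T$ windows lie in an odd cycle and are preceded by at least $m$ windows of the same cycle. Let $i+1$ be such a window, and let $\bbeta^*$ be the value of $\bbeta_t$ on it. By Lemma~\ref{lem:market}, it suffices to prove that
\begin{equation}\label{goal}
\inf_{\bbeta\in\mathcal{L}_i}|\bbeta-\bbeta^*|^2\ge\gamma\kappa^{1/2}-o_P(1),
\end{equation}
with the signs random. Here and below, $\gamma$ denotes positive constants that depend only on $\bar c$.

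\emph{Step 1: the sample matrices.} Write $\bx_t=\bGamma_t^{1/2}\bz_t$ with standard normal $\bz_t$. Let $\bG_j$ and $\bW_j$ be the averages of $\bx_t\bx_t^\top$ and $\bz_t\bz_t^\top$ over window $j$. For every fixed $u>0$, the singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+u\sqrt n$ of $\sqrt n$ with probability tending to one \citep{ds}. So the eigenvalues of all $\bW_j$ lie in $[2\rho,5]$ with probability tending to one, where $\rho=(1-\sqrt{\bar c})^2/4$.

On each window, the matrix with columns $\bx_t-\bz_t$ has independent centered normal entries with standard deviation at most $2\epsilon$. By Jensen's inequality and Gaussian concentration, its norm is at most $6\epsilon\sqrt n$ with probability tending to one. Thus, for small $\epsilon$, the following event has probability tending to one:
\begin{equation}\label{event}
2\rho\bI\preceq\bW_j\preceq5\bI,\qquad\|\bG_j-\bW_j\|\le40\epsilon,\qquad\rho\bI\preceq\bG_j\preceq6\bI\qquad(j\le T).
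\end{equation}
We work on this event from now on.

Let $\hat\bbeta_{(j)}$ be the sample GMV portfolio of window $j$, and put $\bG(\omega)=\sum_j\omega_j\bG_j$. Then $\hat\bw(\omega)$ has coordinates $\bG(\omega)^{-1}\sum_j\omega_j\bG_j\hat\bbeta_{(j)}$. An element of $\mathcal{L}_i$ gives weight $\pi_0$ to $\bb$ and weights $\pi_l$ to finitely many portfolios $\hat\bw(\omega^l)$. It therefore equals $\sum_j\bA_j\hat\bbeta_{(j)}$, where
\[
\bA_j=\sum_{l\ge1}\pi_l\,\omega_j^l\,\bG(\omega^l)^{-1}\bG_j,\qquad\pi_0\bI+\sum_j\bA_j=\bI .
\]
Put $\bar\omega_j=\sum_{l\ge1}\pi_l\omega_j^l$, so that $\pi_0+\sum_j\bar\omega_j=1$.

\emph{Step 2: reduction to a Frobenius norm.} Collect all signs and all residuals $(\eta_t-\bbeta_t^\top\bx_t)/\sqrt{V_t}$ in a vector $\bzeta$. Its $O(p)$ entries are independent of each other and of the $\bx_t$. They have mean zero, variance one and fourth moment at most three. Since $\bbeta_t$ is constant on each window, $\hat\bbeta_{(j)}$ equals its value on window $j$ plus a linear function of the residuals. Given the $\bx_t$, this last term has covariance matrix at least $\bG_j^{-1}/(2n)\succeq\bI/(12n)$.

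The error of $\hat\bw(\omega)$ thus has the form $\bF(\omega)\bzeta$, where $\bF(\omega)$ has $d$ rows and depends only on $\omega$ and the $\bx_t$. As $\sigma^2=O(1/p)$ and $T$ is fixed, both $\|\bF(\omega)\|$ and the Lipschitz constant of $\omega\mapsto\bF(\omega)$ are $O(p^{-1/2})$. The error $-\bbeta^*$ of $\bb$ has the same form, and we treat it as one more value of $\omega$.

For fixed $\omega$ and $\omega'$, the variable $\bzeta^\top\bF(\omega)^\top\bF(\omega')\bzeta$ has conditional mean $\tr\bF(\omega)^\top\bF(\omega')$ and conditional variance $O(1/p)$. The variable and its mean are both Lipschitz in $(\omega,\omega')$ with constant $O_P(1)$. A finite net therefore shows that their difference is $o_P(1)$ uniformly. Passing to mixtures, the error of every element of $\mathcal{L}_i$ has the form $\bF\bzeta$ with
\begin{equation}\label{frob}
|\bF\bzeta|^2=\|\bF\|_F^2+o_P(1),\quad\text{uniformly over }\mathcal{L}_i .
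\end{equation}

\emph{Step 3: short memory.} Suppose that $\sum_{j>i-m}\bar\omega_j\ge1/2$. By \eqref{event}, $\tr\bA_j\ge\bar\omega_jd\rho/6$, and hence $\|\bA_j\|_F^2\ge\gamma d\,\bar\omega_j^2$. The columns of $\bF$ that multiply the residuals give, by the Cauchy--Schwarz inequality and \eqref{m},
\[
\|\bF\|_F^2\ge\frac1{12n}\sum_j\|\bA_j\|_F^2\ge\frac{\gamma d}{nm}\ge\gamma\kappa^{1/2}.
\]

\emph{Step 4: long memory.} Suppose instead that $\sum_{j>i-m}\bar\omega_j<1/2$, and let $i-m<s\le i$. A sign drawn in window $s$ enters $\bbeta_t$ in the windows $s,\dots,i+1$ and in no earlier window. Its column in $\bF$ is therefore $-\sigma$ times the corresponding column of
\[
\bM_s=\bI-\sum_{j\ge s}\bA_j=\pi_0\bI+\sum_{j<s}\bA_j .
\]
Define $\bM_s^0$ in the same way, with the $\bW_j$ in place of the $\bG_j$. By \eqref{event}, $\|\bM_s-\bM_s^0\|\le C'\epsilon$, where $C'$ depends only on $\bar c$. Moreover,
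\[
\frac1d\tr\bM_s^0\ge\frac{2\rho}5\Big(\pi_0+\sum_{j<s}\bar\omega_j\Big)\ge\frac\rho5 .
\]
The joint law of the $\bW_j$ is invariant under permutations of the coordinates. For fixed $\omega$, the average of the diagonal entries of $\bM_s^0$ over the group shocked in window $s$ is thus distributed like the mean of $g$ diagonal entries sampled without replacement. These entries are bounded and $g\to\infty$, so the average equals $d^{-1}\tr\bM_s^0+o_P(1)$. Lipschitz continuity makes this uniform in $\omega$, and linearity extends it to mixtures.

Now fix $\epsilon$ so small that $C'\epsilon\le\rho/10$. The diagonal entries of $\bM_s$ on the group then have average at least $\rho/10-o_P(1)$. The columns of $\bF$ that multiply the signs of the last $m$ windows give
\[
\|\bF\|_F^2\ge mg\sigma^2\,\frac{\rho^2}{100}-o_P(1)=\frac{\epsilon\rho^2}{400}\,mn\delta-o_P(1)\ge\gamma\kappa^{1/2}-o_P(1).
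\]

Steps 3 and 4, together with \eqref{frob}, prove \eqref{goal}. Since the loss is nonnegative, taking expectations and averaging over the windows gives the asserted bound on average over the signs. For each $p$, some fixed choice of signs attains at least this average.
\end{proof}

\end{document}
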